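# Optimal Evaluation and Auditing of Service Configurations without a Finite Model Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Service configurations are often compared through text that a language model scores cheaply and a human verifies at a higher price. Ao, Chen, Gao, Li and Simchi-Levi (2026) showed how to allocate evaluations and audits so that the best configuration is identified, with error probability $\delta$, at the optimal expected cost $(C^\star+o(1))\log(1/\delta)$. Their guarantee requires the true law to lie in a known finite family on finite spaces. We remove this requirement and sharpen the remainder. One procedure is valid for all bounded outcome laws, with unrestricted textual states and no minimum audit rate, and it attains the exact lower-bound constant at every law. On finite spaces with a positive audit rate, a second procedure exceeds the lower bound by $O(\sqrt{\log(1/\delta)})$ at every law with full support. This order cannot be improved in general. When the groups of jointly evaluated configurations do not overlap, the excess falls to $O(\log\log(1/\delta))$ at almost every law, and we prove a matching lower bound. This last result includes ordinary Bernoulli best arm identification.

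## 1 Introduction

A firm that compares routing rules, prompts or support agents usually has to judge them from transcripts. A large language model (LLM) can score every transcript, but its errors may favor one configuration over another. The firm therefore pays for some human audits. It must decide which configurations to run on each case, and which cases to audit after seeing the outputs.

Ao et al. (2026) formulate this task as fixed-confidence best arm identification (BAI). A bundle of configurations runs on one case, and one purchased reference verifies all their outputs. Write $\ell=\log(1/\delta)$. Their Theorem 3 shows that a reliable policy must spend about $C^\star\ell$, where the characteristic cost $C^\star$ is the value of an allocation program. Their main result, Theorem 5, gives an algorithm with expected cost $C^\star\ell+o(\ell)$. It leaves two questions open.

The first concerns the model. The manager must supply finitely many candidate laws on finite spaces, and one of them must be exactly right. Such a list is seldom available for text, and a wrong list is dangerous. In Section EC.7.6 of that paper, a shift of $0.025$ in the conditional probabilities produces 433 wrong selections in 1,000 runs. The procedures there that need only bounded outcomes have no guarantee of optimal cost.

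The second concerns the remainder. The law must be learned during the evaluation, and evidence against different competitors accumulates unevenly. A first-order limit does not say what these two effects cost.

This paper makes three contributions.

First, we attain the characteristic cost without a finite family (Theorem 1). The model class may contain all laws with bounded outcomes and a unique best configuration. States may be arbitrary texts, outcomes may be continuous and dependent, and the audit floor may be zero. The cost limit of Ao et al. is attained as a special case.

Second, on finite spaces we replace $o(\ell)$ by $O(\sqrt\ell)$, while still allowing the class of all laws (Theorem 2). The same algorithm has an excess of order $\log\ell$, up to a factor $\log\log\ell$, wherever the allocation program is regular.

Third, we show that these orders are sharp (Theorem 3). In an explicit instance with shared references, every policy pays $\Omega(\sqrt\ell)$. For disjoint bundles, our algorithm pays $O(\log\ell)$ at almost every law, and no policy pays $o(\log\ell)$ on a set of laws of positive measure.

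## 2 Related Literature

We draw on four lines of work.

**Selective auditing of automated judges.** Prediction-powered and active inference correct model predictions with a small labelled sample (Angelopoulos et al. 2023; Zrnic and Candès 2024). Our observation model, allocation program and first-order lower bound come from Ao et al. (2026). Zhou et al. (2026) compare two model versions on a fixed pool of prompts and prove first-order optimality among tests that bet on judge-corrected estimates. Our optimality statements are over all policies, with any number of configurations and an unknown state law.

**Best arm identification and controlled sensing.** The first-order theory goes back to Chernoff (1959). It covers nonuniform costs (Nitinawarat and Veeravalli 2015), exponential families (Garivier and Kaufmann 2016), nonparametric arms (Agrawal et al. 2020) and post-action contexts (Abouei et al. 2026). The most general result we know is due to Degenne and Serré (2026). They identify the optimal rate for finitely many arms and attain it on every dominated model. They also show that this rate can differ from the classical constant, although the two agree on finite alphabets. Apart from costs, the finite-space case of Theorem 1 is therefore theirs. The main case of Theorem 1 lies outside that result, because the audit rules form an infinite-dimensional action set and the class of all bounded laws is not dominated.

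**Second-order cost.** For finitely many hypotheses, the excess over the leading term was studied by Keener (1984), Lalley and Lorden (1986) and Dragalin et al. (2000). Peng and Cheng (2026) give an $O(\sqrt\ell)$ bound for every such problem and a detailed account of the smaller orders that can occur. Our square-root lower bound is an instance of the fluctuation argument in this literature. For a continuum of hypotheses, the bounds of Degenne et al. (2019) give a remainder of order $\sqrt{\ell\log\ell}$ in exponential-family bandits. We are not aware of an earlier $O(\log\ell)$ remainder for BAI with $K$ unknown means. Our $\log\ell$ lower bound adapts the counting argument of Rissanen (1984). Pollak (1978) found the corresponding term for one-sided tests.

**E-values and re-solving.** Projecting onto a convex hypothesis yields a likelihood ratio that is valid against the whole hypothesis (Grünwald et al. 2024; Larsson et al. 2025). Ram and Ramdas (2026) use weak compactness to construct tests, and Csillag et al. (2025) correct e-values for selective labelling. We use all three ideas. Choosing a design from a pilot sample is due to Kiefer and Sacks (1963). Our rule for balancing evidence adapts the re-solving martingale of Jasin and Kumar (2012) from revenue management.

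Section 3 describes the model, Section 4 states the results, and Section 5 gives the two algorithms. Section 6 discusses implications and limits. All proofs are in the E-Companion.

## 3 Model and Setup

There are $K\ge2$ configurations and a finite menu $\mathcal B$ of nonempty bundles whose union is $[K]$. Running bundle $B$ on a fresh case creates a pair $(G,Y)$. The pre-audit state $G\in\mathcal G_B$ contains the case, the outputs and the judge scores. The vector $Y\in[0,1]^B$ contains the verified scores. We take $\mathcal G_B$ to be a compact metric space. The possible pairs form a compact set $\mathcal Z_B\subseteq\mathcal G_B\times[0,1]^B$ that projects onto $\mathcal G_B$.

A *law* $\nu=(\nu_B)_{B\in\mathcal B}$ gives a distribution on each $\mathcal Z_B$. Write $\mu_{\nu,B}$ for its state marginal and $Q_{\nu,B}(\cdot\mid g)$ for its conditional outcome law. Given an audit floor $p\in[0,1]$, round $t$ has three steps.

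1. Using the past and private randomness, the policy chooses a bundle $B_t$ and a measurable rule $\rho_t:\mathcal G_{B_t}\to[p,1]$.
2. A fresh pair $(G_t,Y_t)\sim\nu_{B_t}$ is drawn. The policy sees $G_t$ and pays $c^F_{B_t}(G_t)$.
3. An independent uniform variable $U_t$ is drawn and recorded. If $U_t\le\rho_t(G_t)$, the policy sees $Y_t$ and pays $c^Y_{B_t}(G_t)$.

The policy stops at time $\tau$ and returns $\widehat k$. Its total payment is denoted by $\mathrm{Cost}$.

A law is *consistent* if the mean $\theta_{\nu,k}$ of $Y_k$ is the same in all bundles containing $k$. A *model class* $\mathcal M$ is any set of consistent laws, each having a unique best configuration $k^\star(\nu)$, on which $k^\star$ is not constant. For $\delta\in(0,1/2)$, a policy is *$\delta$-correct* if, under every $\nu\in\mathcal M$, it stops almost surely and errs with probability at most $\delta$.

The main example is the *distribution-free class*. Here $\mathcal Z_B=\mathcal G_B\times\mathcal Y^B$ for a compact $\mathcal Y\subseteq[0,1]$ with at least two points, and $\mathcal M$ contains every consistent law with a unique best configuration. Compactness of $\mathcal G_B$ is no restriction for this class or for a finite family. Every standard Borel space, including the set of all texts, is Borel isomorphic to a compact metric space.

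**Assumption 1.** The costs are measurable, nonnegative and bounded, and $\int c_B^F\,d\mu_{\nu,B}>0$ for all $B\in\mathcal B$ and $\nu\in\mathcal M$.

This condition rules out free evaluations. It is in force throughout the paper.

## 4 Information and Cost for General Model Classes

### 4.1 The characteristic cost

A *design* $a=(w,\rho)$ draws bundle $B$ with probability $w_B$ and audits state $g$ with probability $\rho_B(g)\in[p,1]$. Its expected cost per round and its information against a law $m$ are

$$
\begin{aligned}
\bar c(a;\nu)&=\sum_Bw_B\int(c_B^F+\rho_Bc_B^Y)\,d\mu_{\nu,B},\\
D(a;\nu,m)&=\sum_Bw_B\Big[\mathrm{KL}(\mu_{\nu,B}\Vert\mu_{m,B})+\int\rho_B(g)\,\mathrm{KL}\big(Q_{\nu,B}(\cdot\mid g)\Vert Q_{m,B}(\cdot\mid g)\big)\,\mu_{\nu,B}(dg)\Big].
\end{aligned}\tag{1}
$$

Let $\mathcal A_i=\{m\in\mathcal M:k^\star(m)\ne i\}$, and let $\overline{\mathcal A}_i$ be its closure in the weak topology. Define

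$$
C^\star(\nu,\mathcal A)=\inf_a\frac{\bar c(a;\nu)}{\inf_{m\in\mathcal A}D(a;\nu,m)},\qquad C^\star(\nu)=C^\star(\nu,\mathcal A_{k^\star(\nu)}).\tag{2}
$$

For a finite family on finite spaces, this is the value of the linear program of Ao et al. Their lower bound extends by the usual change of measure.

**Proposition 1.** *Every $\delta$-correct policy satisfies $\mathbb E_\nu[\mathrm{Cost}]\ge\mathrm{kl}(1-\delta,\delta)\,C^\star(\nu)$ for all $\nu\in\mathcal M$.*

Here $\mathrm{kl}$ is binary relative entropy, so the bound equals $C^\star(\nu)\ell-o(1)$.

### 4.2 Attaining the lower bound

**Theorem 1.** *For every model class and every $p\in[0,1]$, Algorithm 1 is $\delta$-correct and has finite expected cost. For every $\nu\in\mathcal M$,*

$$
\limsup_{\delta\downarrow0}\frac{\mathbb E_\nu[\mathrm{Cost}]}{\log(1/\delta)}\le C^\star(\nu,\overline{\mathcal A}_{k^\star(\nu)})<\infty .
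$$

*The limit exists and equals $C^\star(\nu)$ in each of the following cases.*

1. *$\mathcal M$ is the distribution-free class. More generally, $\mathcal M$ consists of the laws with a unique best configuration in a closed convex set of consistent laws, and each configuration is best under some law in $\mathcal M$.*
2. *$\mathcal M$ is closed, for example finite.*
3. *Every $\mathcal Z_B$ is finite.*

Case 1 needs no candidate laws, common support, bounded likelihood ratios or audit floor. Enlarging $\mathcal M$ can raise $C^\star(\nu)$, and Proposition 1 shows that every policy valid on the larger class must pay this increase.

### 4.3 The excess cost

We next study the excess $\mathrm{Exc}_\nu(\delta)=\mathbb E_\nu[\mathrm{Cost}]-C^\star(\nu)\ell$ on finite spaces. Call a law *positive* if it gives positive mass to every point of every $\mathcal Z_B$.

**Assumption 2.** Every $\mathcal Z_B$ is finite and $p>0$. Each $\overline{\mathcal A}_i$ is a finite union of closed convex sets $H_{ij}$, called cells, and each cell contains a positive law.

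The finite families of Ao et al. satisfy this assumption, with their common support as $\mathcal Z_B$ and single laws as cells. The distribution-free class on finite spaces satisfies it with the cells $H_{ij}=\{m\text{ consistent}:\theta_{m,j}\ge\theta_{m,i}\}$ for $j\ne i$.

An *allocation* $\alpha=(q,x)$ satisfies $q_B\ge0$ and $pq_B\le x_{Bg}\le q_B$. It *uses* $B$ if $q_B>0$. We identify a design with the allocation $q_B=w_B$, $x_{Bg}=w_B\rho_B(g)$, and extend (1) linearly to all allocations. For a positive law $\lambda$, consistent or not, and a vector $b>0$, put

$$
I_{ij}(\alpha;\lambda)=\min_{m\in H_{ij}}D(\alpha;\lambda,m),\qquad
V_i(\lambda,b)=\min_\alpha\{\bar c(\alpha;\lambda):I_{ij}(\alpha;\lambda)\ge b_j\text{ for all }j\}.\tag{3}
$$

This convex program prices $b_j$ units of evidence against each cell. Its value is $\infty$ when it is infeasible. Theorem 1 and its proof give $C^\star(\nu)=V_{k^\star(\nu)}(\nu,\mathbf 1)$.

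**Definition 1.** A positive law $\nu\in\mathcal M$ with $i=k^\star(\nu)$ is *regular* if two conditions hold. First, for $(\lambda,b)$ near $(\nu,\mathbf 1)$, all optimizers of (3) use the same set $\mathcal S$ of bundles. Second, for some linear form $\Lambda$ and vector $\eta$,

$$
V_i(\nu+h,\mathbf 1+z)=C^\star(\nu)+\Lambda(h)+\eta^\top z+O(|h|^2+|z|^2).\tag{4}
$$

**Theorem 2.** *Under Assumption 2, Algorithm 2 is $\delta$-correct. For every positive $\nu\in\mathcal M$, the following bounds hold as $\delta\downarrow0$.*

1. *$\mathrm{Exc}_\nu(\delta)=O(\sqrt\ell)$.*
2. *If $\nu$ is regular, then $\mathrm{Exc}_\nu(\delta)=O(\log\ell\cdot\log\log\ell)$.*
3. *If $\nu$ is regular with $\mathcal S=\mathcal B$, then $\mathrm{Exc}_\nu(\delta)=O(\log\ell)$.*

The algorithm does not know which case applies. Part 1 allows several optimal allocations and ties among competitors. All three bounds include the cost of learning $\nu$.

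### 4.4 Sharpness of the excess orders

Part 1 of the next theorem concerns the following instance. There are three configurations, a single state and binary outcomes, and all seven bundles are available. Evaluating $B$ costs $|B|$ and a reference costs $10$. Under $\nu$, the outcomes are independent with means $(2/3,1/3,1/3)$.

**Theorem 3.** *Consider the distribution-free class on finite spaces, with $p>0$.*

1. *In the instance above, there is $c>0$ such that, for all small $\delta$, every $\delta$-correct policy has $\mathrm{Exc}_\nu(\delta)\ge c\sqrt\ell$.*
2. *Suppose that the bundles are pairwise disjoint. Then Lebesgue-almost every law is regular with $\mathcal S=\mathcal B$. Moreover, for any family of $\delta$-correct policies indexed by $\delta$, almost every $\nu$ satisfies*
$$
\limsup_{\delta\downarrow0}\frac{\mathrm{Exc}_\nu(\delta)}{\log\log(1/\delta)}\ge\frac{C^\star(\nu)}2 .
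$$

Part 2 covers output-specific audits, where all bundles are singletons. It also covers the menu in which one reference always verifies all $K$ outputs. In these settings, Algorithm 2 has expected cost

$$
C^\star(\nu)\log(1/\delta)+O(\log\log(1/\delta))
$$

at almost every law, and the order of the second term is optimal. Bernoulli BAI is the case of singletons, one state, binary outcomes and $p=1$.

## 5 Selection Algorithms

A round produces a record $O=(B,G,\dagger)$ if it is not audited and $O=(B,G,Y)$ if it is. The record space $\mathcal O$ is the disjoint union of the sets $\mathcal G_B$ and $\mathcal Z_B$, so it is compact. Let $\bar\nu$ be the finite measure on $\mathcal O$ that equals $\mu_{\nu,B}$ on $\mathcal G_B$ and $\nu_B$ on $\mathcal Z_B$. The *propensity* of a design is

$$
\pi_a(B,g,\dagger)=w_B(1-\rho_B(g)),\qquad\pi_a(B,g,y)=w_B\rho_B(g).
$$

The record has law $P_\nu^a=\pi_a\bar\nu$, with expectation $\mathbb E_\nu^a$. By the chain rule, $D(a;\nu,m)=\mathrm{KL}(P_\nu^a\Vert P_m^a)$.

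### 5.1 Pilot-and-verify algorithm

For any positive function $\phi$ on $\mathcal O$,

$$
\mathbb E_m^a[\phi/\pi_a]\le\int\phi\,d\bar m.\tag{5}
$$

The right side does not involve the design. Hence the audit rule can be approximated without affecting the validity of a test based on $\phi/\pi_a$, and one countable collection of tests can serve all laws.

Fix a countable set $\Phi$ of positive continuous functions on $\mathcal O$ that is uniformly dense among such functions. Fix also a countable set $\mathcal D$ of designs, formed from all positive rational $w$ and a uniformly dense set of continuous rules with values in $(p,1)$. If $p=1$, take $\rho\equiv1$.

A *plan* consists of a configuration $i$, a design $a\in\mathcal D$ and functions $\phi_1,\dots,\phi_J\in\Phi$ such that

$$
\min_j\int\phi_j\,d\bar m\le1\quad\text{for every }m\in\overline{\mathcal A}_i.
$$

Its *growth* under $\nu$ is $\Gamma_\nu=\min_j\mathbb E_\nu^a[\log(\phi_j/\pi_a)]$. Enumerate the plans. The *size* of a plan is the largest of its index, $J$, and $\max_j\sup_{\{\pi_a>0\}}|\log(\phi_j/\pi_a)|$. Every plan has finite size.

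**Algorithm 1 (Pilot and verify).** For attempts $r=1,2,\dots$, put $\beta_r=\log(2^r/\delta)$ and $M_r=\log\beta_r$, and use fresh data.

1. Evaluate and audit every bundle $\lceil\sqrt{\beta_r}\rceil$ times. Let $\hat\nu$ be the empirical law.
2. Among plans of size at most $M_r$ with $\Gamma_{\hat\nu}\ge1/M_r$, choose one that minimizes $\bar c(a;\hat\nu)/\Gamma_{\hat\nu}$. If there is none, start the next attempt.
3. Run its design for $n=\lceil(1+1/M_r)\beta_r/\Gamma_{\hat\nu}\rceil$ rounds.
4. If $\sum_{t=1}^n\log(\phi_j/\pi_a)(O_t)\ge\beta_r$ for every $j$, return its configuration $i$.

### 5.2 Re-solving algorithm

The second algorithm records the evidence still missing against each cell and solves (3) for that shortfall. The bundle is drawn at random, so each cell induces a convex set of one-round laws. A single supermartingale then tests the whole cell, and the threshold need not grow with time.

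Call a round *routine* if $U_t\le p$. Routine rounds are audited whatever the state. Let $\hat\nu_B(z)$ be proportional to one plus the number of past routine rounds of $B$ with $(G,Y)=z$. Let $N_B$ count all past evaluations of $B$, and put $f(t)=\log(t+3)\log\log(t+3)$. Vector norms are maximum norms.

**Algorithm 2 (Re-solving).** Put $\beta=\log(K/\delta)$. For each $i$, set $b^i=\beta\mathbf 1$ and $R^i=\beta$, and mark $i$ as *steered*. In rounds $t=1,\dots,\lceil\beta^2\rceil$, do the following.

1. If $\min_BN_B<f(t)$, or if every $V_i(\hat\nu,\mathbf 1)$ is infinite, evaluate a least evaluated bundle with audit probability $p$ and go to the next round.
2. Choose $i$ to minimize $V_i(\hat\nu,\mathbf 1)$. Put $u=b^i/R^i$ if $i$ is steered, and $u=\mathbf 1$ otherwise.
3. Write an optimizer for $V_i(\hat\nu,u)$ as $a/\gamma$, where $a$ is a design and $\gamma>0$. For each $j$, let $m^j$ attain $I_{ij}(a;\hat\nu)$ and put $e_j=dP_{\hat\nu}^a/dP_{m^j}^a$.
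4. Run one round of $a$. With $\zeta_j=\log e_j(O_t)-I_{ij}(a;\hat\nu)$, update
$$
b^i\leftarrow b^i-\gamma u-\zeta,\qquad R^i\leftarrow R^i-\gamma .
$$
5. If $R^i<1$ or $|b^i/R^i-\mathbf 1|>1/2$, stop steering $i$ permanently. If $b^i\le0$ in every coordinate, return $i$.

If no configuration has been returned, run Algorithm 1 with error probability $\delta/K$.

## 6 Conclusions and Discussion

Optimal joint allocation of evaluations and audits does not require a list of candidate models. Two practical points follow from the analysis.

The first concerns review delays. With probability tending to one, Algorithm 1 ends after one pilot batch and one verification batch. No decision within a batch uses audit results, so the optimal leading cost does not depend on prompt reviews.

The second concerns shared references. Sharing can lower the leading cost, but it ties together the evidence against different competitors. In the instance of Theorem 3, a random imbalance between two competitors cannot be repaired for free and costs order $\sqrt\ell$.

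The results have limits. Algorithm 1 searches a countable collection of plans and is not computationally efficient. The constants in Theorem 2 depend on the law, and we report no numerical experiments. We have not shown that regularity is generic for overlapping bundles, and we have not determined the optimal coefficient of $\log\ell$.

---

# Electronic Companion

## EC.1 Notation and Standard Results

Let $\mathcal F_t$ be the history through round $t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$, and let $\|\cdot\|_k$ be the $L^k$ norm. Positive constants $C$ and $c$ may change between lines. They may depend on the problem and on $\nu$, but not on $\delta$ or $t$. Besides the inequalities of Hoeffding, Ville, Doob and Burkholder, we use three results.

**(T1) Donsker–Varadhan formula** (Dupuis and Ellis 1997, Lemma 1.4.3, after normalizing $Q$). Let $P$ be a probability measure and $Q$ a nonzero finite measure on a compact metric space. Then $\mathrm{KL}(P\Vert Q)$ is the supremum of $\int\log\phi\,dP-\log\int\phi\,dQ$ over continuous $\phi>0$.

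**(T2) Parametric transversality** (Guillemin and Pollack 1974, Chapter 2). Let $F:\Theta\times\mathcal X\to\mathbb R^k$ be a smooth map of manifolds whose derivative is everywhere onto, and fix $v\in\mathbb R^k$. For almost every $\theta$, the derivative of $F(\theta,\cdot)$ is onto at every solution of $F(\theta,x)=v$.

**(T3) O-minimality** (Wilkie 1996; van den Dries 1998). Call a set or function *definable* if it is given by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$. A definable set has a null boundary. A definable function on an open set is $C^2$ outside a closed null set. A definable family of nonempty sets has a definable selection.

## EC.2 Proofs of the First-Order Results

### EC.2.1 Proof of Proposition 1

We may assume that the expected cost is finite. Then $\mathbb E_\nu\tau<\infty$ by Assumption 1, and $\mathbb E_\nu\tau>0$ because $\delta<1/2$. Define the average design $a$ by

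$$
w_B=\frac{\mathbb E_\nu\sum_{t\le\tau}\mathbf 1\{B_t=B\}}{\mathbb E_\nu\tau},\qquad
w_B\rho_B(g)=\frac{\mathbb E_\nu\sum_{t\le\tau}\mathbf 1\{B_t=B\}\rho_t(g)}{\mathbb E_\nu\tau},
$$

with $\rho_B=1$ when $w_B=0$. Both $B_t$ and the function $\rho_t$ are chosen before $G_t$ is drawn. Conditioning and the chain rule therefore give

$$
\mathbb E_\nu[\mathrm{Cost}]=\bar c(a;\nu)\,\mathbb E_\nu\tau,\qquad
\mathrm{KL}(\mathbb P_\nu|_{\mathcal F_\tau}\Vert\mathbb P_m|_{\mathcal F_\tau})=D(a;\nu,m)\,\mathbb E_\nu\tau.\tag{EC.1}
$$

For $m\in\mathcal A_{k^\star(\nu)}$, data processing with the event $\{\widehat k=k^\star(\nu)\}$ bounds the divergence below by $\mathrm{kl}(1-\delta,\delta)$. Take the infimum over $m$ and apply (2). ∎

### EC.2.2 Plans approach the characteristic cost

**Lemma EC.1.** *Let $i=k^\star(\nu)$. Then $C^\star(\nu,\overline{\mathcal A}_i)<\infty$. For every $C'>C^\star(\nu,\overline{\mathcal A}_i)$, some plan satisfies $\Gamma_\nu>\bar c(a;\nu)/C'$.*

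*Proof.* Means are weakly continuous, so each $m\in\overline{\mathcal A}_i$ is consistent and has $\theta_{m,j}\ge\theta_{m,i}$ for some $j\ne i$. Hence one of its means differs from that of $\nu$ by at least half the smallest gap of $\nu$. For uniform $w$ and $\rho\equiv1$, Pinsker's inequality bounds $D(a;\nu,m)$ away from zero on $\overline{\mathcal A}_i$. This proves finiteness.

Choose a design $a$ with $\inf_{m\in\overline{\mathcal A}_i}D(a;\nu,m)>\bar c(a;\nu)/C'$. The law $P_\nu^a$ is concentrated on $\{\pi_a>0\}$, and $\mathbb E_\nu^a|\log\pi_a|=\int\pi_a|\log\pi_a|\,d\bar\nu<\infty$. Since $P_m^a=\pi_a\bar m$,

$$
D(a;\nu,m)=\mathrm{KL}(P_\nu^a\Vert\bar m)-\mathbb E_\nu^a[\log\pi_a].
$$

Apply (T1), rescale the test function, and approximate it uniformly from $\Phi$. For each $m\in\overline{\mathcal A}_i$, this gives $\phi_m\in\Phi$ with

$$
\int\phi_m\,d\bar m<1,\qquad\mathbb E_\nu^a[\log(\phi_m/\pi_a)]>\bar c(a;\nu)/C'.
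$$

The sets $\{m':\int\phi_m\,d\bar m'<1\}$ are weakly open and cover the compact set $\overline{\mathcal A}_i$. Let $\phi_1,\dots,\phi_J$ correspond to a finite subcover.

Continuous functions are dense in $L^1(\mu_{\nu,B})$, so there are $a_n\in\mathcal D$ with $\pi_{a_n}\to\pi_a$ in $L^1(\bar\nu)$. Then $\bar c(a_n;\nu)\to\bar c(a;\nu)$. Since $y\log y$ is uniformly continuous on $[0,1]$, the integrals $\int\pi_{a_n}\log(\phi_j/\pi_{a_n})\,d\bar\nu$ also converge to their values at $a$. For large $n$, the plan $(i,a_n,\phi_1,\dots,\phi_J)$ has the required growth. ∎

### EC.2.3 Proof of Theorem 1

*Error probability.* Condition on the pilot of attempt $r$, and suppose that the chosen plan has $i\ne k^\star(\nu)$. Then $\nu\in\mathcal A_i$, so (5) gives $\mathbb E_\nu^a[\phi_j/\pi_a]\le1$ for some $j$. By Markov's inequality, Step 4 succeeds with probability at most $\exp(-\beta_r)=2^{-r}\delta$. These bounds sum to $\delta$.

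*One attempt.* Fix $C'$ and a plan as in Lemma EC.1, and write $\beta=\beta_r$, $M=M_r$. Call the pilot *accurate* if

$$
|\Gamma_{\hat\nu}-\Gamma_\nu|\le M^{-3}\quad\text{and}\quad|\bar c(a;\hat\nu)-\bar c(a;\nu)|\le M^{-3}
$$

for all plans of size at most $M$. This event concerns at most $M^2+M$ averages, each of $\lceil\sqrt\beta\rceil$ independent terms bounded by $CM$. By Hoeffding's inequality, it fails with probability at most $CM^2\exp(-c\sqrt\beta/M^8)$.

Let $\beta$ be large and the pilot accurate. The fixed plan is then eligible in Step 2. The chosen plan therefore satisfies $\bar c(a;\hat\nu)/\Gamma_{\hat\nu}\le C'$, and also $\Gamma_\nu\ge(1-M^{-2})\Gamma_{\hat\nu}$. It follows that

$$
n\le3M\beta,\qquad n\Gamma_\nu\ge\Big(1+\frac1{2M}\Big)\beta,\qquad n\,\bar c(a;\nu)\le\Big(1+\frac1M\Big)(C'+M^{-2})\beta+C.
$$

By Hoeffding's inequality again, Step 4 fails with probability at most $M\exp(-\beta/(24M^5))$. Thus, once $\beta_r$ exceeds a constant depending on $\nu$, attempt $r$ returns nothing with probability at most $\beta_r^{-4}$.

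*Total cost.* Attempt $r$ always costs at most $C\beta_r^2$, and $\beta_r$ grows linearly in $r$. Hence the algorithm stops almost surely with finite expected cost. For small $\delta$, the attempts after the first contribute at most $\sum_{r\ge2}C\beta_r^2\beta_{r-1}^{-4}=o(1)$. The first contributes at most $(C'+o(1))\ell$. Letting $C'$ decrease proves the upper bound.

*The three cases.* By Proposition 1, it suffices to show that $D(a;\nu,\cdot)$ has the same infimum on $\mathcal A_i$ as on $\overline{\mathcal A}_i$.

In Case 1, let $m\in\overline{\mathcal A}_i$. Some $j\ne i$ maximizes $\theta_{m,j}$. Choose $m'\in\mathcal M$ with best configuration $j$. Then $(1-\epsilon)m+\epsilon m'$ belongs to $\mathcal A_i$, and its divergence from $\nu$ is at most $D(a;\nu,m)-\log(1-\epsilon)$. Let $\epsilon\downarrow0$.

In Case 2, $\mathcal A_i=\{m\in\mathcal M:\max_{j\ne i}\theta_{m,j}\ge\theta_{m,i}\}$ is closed. In Case 3, $D(a;\nu,\cdot)$ is continuous with values in $[0,\infty]$. ∎

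## EC.3 Proof of Theorem 2

We first establish correctness. We then show that steering leaves only a small final shortfall, and bound the cost lost in each round.

### EC.3.1 Projection onto a cell and correctness

**Lemma EC.2.** *Fix a cell $H$, and write $I$ for its information function in (3). Let $\lambda$ be positive, let $a$ be a design, let $m$ attain $I(a;\lambda)$, and put $e=\bar\lambda/\bar m$ on $\{\pi_a>0\}$.*

*(a) $\mathbb E_{m'}^a[e]\le1$ for all $m'\in H$. For every positive $\lambda'$, $I(a;\lambda')\ge\mathbb E_{\lambda'}^a[\log e]$, with equality at $\lambda'=\lambda$.*

*(b) $I(a;\lambda)\le C$, and $\min\lambda\le e\le C/w_B$ on the records of bundle $B$. Here $C$ does not depend on $a$ or $\lambda$.*

*(c) $I(\alpha;\lambda)$ is jointly continuous over allocations $\alpha$ and positive laws $\lambda$.*

*Proof.* Let $m^\circ\in H$ be positive. Then $I(a;\lambda)\le D(a;\lambda,m^\circ)\le\log(1/\min m^\circ)$, so $e$ is finite. The derivative of $D(a;\lambda,\cdot)$ at $m$ toward $m'$ is $1-\mathbb E_{m'}^a[e]$, and it is nonnegative. Now (T1) gives $D(a;\lambda',m')\ge\mathbb E_{\lambda'}^a[\log e]$ for all $m'\in H$, which proves (a).

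In (b), the lower bound on $e$ holds because $\bar m(o)\le1$. For an audited record $o$, part (a) gives $w_B\,p\,\bar m^\circ(o)\,e(o)\le1$. For an unaudited record, $e$ is a ratio of sums over audited records, so the same upper bound applies.

For (c), minimize instead over $(1-\epsilon)H+\epsilon m^\circ\subseteq H$. This is a compact set of positive laws, so the new minimum is continuous. It differs from $I$ by at most $-\log(1-\epsilon)\sum_Bq_B$. Hence $I$ is a locally uniform limit of continuous functions. ∎

Since $w(1+\log(1/w))\le3w^{2/3}$ on $(0,1]$, part (b) implies that, for $\lambda$ near a fixed positive law,

$$
\big|\mathbb E_{\lambda'}^a[\log e]-I(a;\lambda)\big|\le C\sum_Bw_B^{2/3}|\lambda'_B-\lambda_B|.\tag{EC.2}
$$

Feasibility in Step 3 gives $\gamma u_j\le I_{ij}(a;\hat\nu)$. The decrease of $b_j^i$ in Step 4 is therefore at most $\log e_j(O_t)$. If $i\ne k^\star(\nu)$, then $\nu\in H_{ij}$ for some $j$, and part (a) shows that $\exp(\beta-b_j^i)$ is a nonnegative supermartingale starting at one. By Ville's inequality, Step 5 returns $i$ with probability at most $\delta/K$. The final call to Algorithm 1 adds at most $\delta/K$ and ensures termination. Thus Algorithm 2 is $\delta$-correct on all of $\mathcal M$.

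### EC.3.2 Good rounds and estimation error

Fix a positive $\nu\in\mathcal M$ and take $\beta$ large. Drop the index $i=k^\star(\nu)$ from $b$, $R$, $I$ and $V$, and write $C^\star=C^\star(\nu)$.

Continue Steps 1–5 forever without returning, and in this section let $\tau$ be the first time that $b\le0$. Lemma EC.5 will give $\mathbb E\tau\le C\beta$. The final call to Algorithm 1 then has probability $O(1/\beta)$ and expected cost $O(\beta)$, so it adds $O(1)$. It remains to bound the cost through $\tau$.

By Lemma EC.2(c), one allocation is feasible for all $\lambda$ near $\nu$ and all $u$ with $|u-\mathbf 1|\le1/2$. Since $\bar c(\alpha;\lambda)\ge c\sum_Bq_B$ near $\nu$, the corresponding optimizers lie in a fixed compact set. As $(\lambda,u)\to(\nu,\mathbf 1)$, an optimizer at $(\nu,\mathbf 1)$ becomes feasible after scaling by a factor that tends to one. Hence every limit point of optimizers is optimal at $(\nu,\mathbf 1)$. For $i'\ne k^\star(\nu)$, some cell $H_{i'j}$ contains $\nu$, so $V_{i'}(\lambda,\mathbf 1)\to\infty$ as $\lambda\to\nu$.

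Fix a small $\epsilon_0\in(0,1/2]$. We will decrease it finitely many times, using conditions that do not involve $\delta$. Call round $t$ *forced* if $\min_BN_B<f(t)$. Any other round is *good* if the current estimate satisfies $|\hat\nu-\nu|\le\epsilon_0$, and *bad* otherwise. Good rounds select $k^\star(\nu)$ in Step 2. At most $|\mathcal B|(f(t)+1)$ of the first $t$ rounds are forced.

Let $b_t$ and $R_t$ be the values after round $t$, and put $X_t=b_{t-1}-b_t$. Set $\gamma_t=0$ and $\zeta_t=0$ in rounds that do not update $b$. With $\hat\nu$ the estimate before round $t$, define

$$
\epsilon_{t,B}=|\hat\nu_B-\nu_B|,\qquad\Delta_t=\sum_Bw_{t,B}^{2/3}\epsilon_{t,B}.
$$

The compactness above, Lemma EC.2(b) and (EC.2) give constants $\gamma_-,\gamma_+>0$ such that, in good rounds,

$$
\gamma_-\le\gamma_t\le\gamma_+,\qquad\mathbb E_t\exp|\zeta_t|\le C,\qquad|\mathbb E_t\zeta_t|\le C\Delta_t.\tag{EC.3}
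$$

For the middle bound, note that $\exp|\zeta_t|\le C/w_{t,B_t}$ and $\mathbb E_t[1/w_{t,B_t}]\le|\mathcal B|$. In every round we have $\gamma_t\le\gamma_+$ and, since $\min\hat\nu\ge c/t$, also $\mathbb E_t\exp|\zeta_t|\le Ct$. Decreasing $\epsilon_0$ does not worsen these constants.

The triples $(G,Y,U)$ from successive evaluations of $B$ can be taken from one infinite i.i.d. sequence. Let $\epsilon_B(n)$ be the supremum of $|\hat\nu_B-\nu_B|$ over all evaluation counts at least $n$.

**Lemma EC.3.** *(a) $\mathbb P(\epsilon_B(n)>y)\le C\exp(-cny^2)$ for $y>0$. In particular, $\|\epsilon_B(n)\|_3\le C(n+1)^{-1/2}$.*

*(b) The sum $W=\sum_{t\text{ bad}}(1+|\zeta_t|)$ satisfies $\|W\|_2\le C$.*

*(c) If $\mathcal T$ is a predictable set of at most $n$ good rounds, then $\|\sum_{t\in\mathcal T}\Delta_t\|_2\le C\sqrt n$.*

*Proof.* (a) Let $v_l$ be the vector of routine counts after $l$ evaluations of $B$. Normalizing a nonnegative vector at most doubles its $\ell_1$ distance from a probability vector. Applying this to $(\mathbf 1+v_l)/(pl)$ gives $|\hat\nu_B-\nu_B|\le C/l+C|v_l/l-p\nu_B|$. By the maximal form of Hoeffding's inequality, a given coordinate of $|v_l/l-p\nu_B|$ exceeds $y$ for some $l\ge n$ with probability at most $2\exp(-2ny^2)$. The claim follows, since it is trivial when $y\le C/n$.

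(b) In a bad round $t$, all counts are at least $f(t)$. By (a), such a round has probability at most $C\exp(-cf(t))$. Being bad is predictable, so $\|W\|_2\le\sum_t(Ct\exp(-cf(t)))^{1/2}$. The series converges because $f(t)/\log t\to\infty$.

(c) Fix $B$. Put $Z_t=\mathbf 1\{t\in\mathcal T,B_t=B\}\epsilon_{t,B}^{3/2}$ and $A_t=\sum_{s\le t}\mathbb E_sZ_s$. The process $A_t$ is bounded, increasing and predictable, so

$$
\mathbb EA_\infty^2\le2\,\mathbb E\sum_tA_tZ_t\le2\|A_\infty\|_2\Big\|\sum_tZ_t\Big\|_2 .
$$

Also $\sum_tZ_t\le\sum_{k<n}\epsilon_B(k)^{3/2}$, whose $L^2$ norm is at most $Cn^{1/4}$ by (a). Hence $\|A_\infty\|_2\le Cn^{1/4}$. Hölder's inequality gives $\sum_{t\in\mathcal T}w_{t,B}^{2/3}\epsilon_{t,B}\le n^{1/3}A_\infty^{2/3}$. Take $L^2$ norms and sum over $B$. ∎

### EC.3.3 Steering and the final shortfall

Let $\sigma$ be the round in which steering of $k^\star(\nu)$ ends. Then $\sigma\le\tau$, and at most $C\beta$ good rounds occur through $\sigma$. Since bad rounds are finite in number and forced rounds have density zero, $\sigma$ is finite almost surely. For $t\le\sigma$ with $R_t\ge1$, put $u_t=b_t/R_t$. Step 4 gives

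$$
b_t=R_tu_{t-1}-\zeta_t\qquad(1\le t\le\sigma).\tag{EC.4}
$$

**Lemma EC.4.** *For $1\le r\le\beta$, let $\omega_r=\max\{|u_t-\mathbf 1|:t\le\sigma,\ R_t\ge r\}$. Then $\mathbb E\omega_r^2\le C/r$. Moreover, $\mathbb E|b_\sigma|\le C\log\beta$.*

*Proof.* By (EC.4), $u_t-\mathbf 1=-\sum_{s\le t}\zeta_s/R_s$. Bad rounds contribute at most $W/r$ to $\omega_r$.

For $r'\ge1$, consider the good rounds $s\le\sigma$ with $R_s\in[r',2r')$. They form a predictable set, because $\gamma_s$ is chosen before round $s$ is run, and there are at most $Cr'$ of them. Split $\zeta_s$ into $\zeta_s-\mathbb E_s\zeta_s$ and $\mathbb E_s\zeta_s$. Apply Doob's inequality to the first part, and (EC.3) and Lemma EC.3(c) to the second. The largest partial sum of $\zeta_s/R_s$ over this set then has $L^2$ norm at most $C/\sqrt{r'}$. Summing over $r'=r,2r,4r,\dots$ proves the first claim.

If $R_\sigma\ge r\ge1$, then $\omega_r>1/2$, which has probability at most $C/r$. Since $-\gamma_+\le R_\sigma\le\beta$, integration gives $\mathbb E|R_\sigma|\le C\log\beta$. Next,

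$$
|\zeta_\sigma|\le W+\log\Big(1+\sum_{t\le\sigma,\ t\text{ good}}\exp|\zeta_t|\Big),
$$

so Jensen's inequality gives $\mathbb E|\zeta_\sigma|\le C\log\beta$. Now use (EC.4) and $|u_{\sigma-1}|\le3/2$. ∎

**Lemma EC.5.** *The expected number of good rounds in $(\sigma,\tau]$ is at most $C\log\beta$, and $\mathbb E\tau\le C\beta$.*

*Proof.* For small $\epsilon_0$, (EC.3) gives $\mathbb E_tX_{t,j}\ge\gamma_-/2$ and $\mathbb E_t\exp|X_t|\le C$ in good rounds after $\sigma$. Hence $\mathbb E_t\exp\{c(\gamma_-/4-X_{t,j})\}\le1$ for a small $c>0$. By Ville's inequality,

$$
\Xi=\max_j\sup_{t\ge\sigma}\sum_{\sigma<s\le t,\ s\text{ good}}(\gamma_-/4-X_{s,j})
$$

has an exponential tail, so $\mathbb E\Xi\le C$. After $n$ good rounds following $\sigma$, every coordinate of $b$ is at most $|b_\sigma|+W+\Xi-n\gamma_-/4$. The number of good rounds in $(\sigma,\tau]$ is therefore at most $1+4(|b_\sigma|+W+\Xi)/\gamma_-$, which proves the first claim.

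Good and bad rounds through $\tau$ thus number $O(\beta)$ in expectation. Forced rounds through $t$ number at most $t/2+C$, so $\mathbb E\tau\le C\beta$. ∎

### EC.3.4 Cost lost per round

Fix a vector $\eta$ with $\eta^\top\mathbf 1=C^\star$. For regular $\nu$, take the vector in (4), which has this property because $V(\nu,\cdot)$ is homogeneous. Let $\mathcal T_0$ be the set of good rounds $t\le\sigma$, and define the loss

$$
\chi_t=\bar c(a_t;\nu)-\eta^\top\mathbb E_tX_t\qquad(t\in\mathcal T_0).
$$

We have $\sum_{t\le\sigma}X_t=\beta\mathbf 1-b_\sigma$, and bad rounds contribute at most $CW$ to this sum. Lemmas EC.3–EC.5 therefore give

$$
\mathbb E[\mathrm{Cost}]\le C^\star\beta+\mathbb E\sum_{t\in\mathcal T_0}\chi_t+C\log\beta+C\,\mathbb E\#\{t\le\tau:t\text{ forced}\}.\tag{EC.5}
$$

Forced rounds alone give only rough estimates. The next step shows that the algorithm's own choices sample the relevant bundles at a linear rate.

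Call a set of bundles *needed* if every optimizer at $(\nu,\mathbf 1)$ uses at least one of them. By the limit property in Section EC.3.2, there is $\kappa>0$ such that, for small $\epsilon_0$, the design in a good round with $|u-\mathbf 1|\le\epsilon_0$ gives weight at least $\kappa$ to every needed set. Put

$$
t_1=\lfloor\beta/(2\gamma_+)\rfloor,\qquad\underline t=\min(t,t_1),\qquad\kappa'=\kappa/(4|\mathcal B|).
$$

Let $\mathcal E_t$ be the event that every needed set contains a bundle evaluated at least $\kappa'\underline t$ times before round $\underline t$. Let $\bar\epsilon_t=\max_B\epsilon_B(\lceil\kappa'\underline t\rceil)$.

**Lemma EC.6.** *$\mathbb P(\mathcal E_t^c)\le C/\underline t$ and $\mathbb E\bar\epsilon_t^{\,2}\le C/\underline t$.*

*Proof.* The second bound follows from Lemma EC.3(a). For the first, we may assume that $t\le t_1$ and that $t$ exceeds a constant. Outside an event of probability $C/t$, we have $\omega_{\beta/2}\le\epsilon_0$ and $W\le t/4$. Since $R_s\ge\beta/2$ for $s\le t_1$, steering then continues through $t_1$ with $|u_s-\mathbf 1|\le\epsilon_0$. At least $t/2$ rounds before $t$ are good, so the conditional probabilities of drawing from a given needed set sum to at least $\kappa t/2$. By Chebyshev's inequality, the actual count falls more than $\kappa t/4$ below this sum with probability at most $C/t$. Take a union bound over needed sets. ∎

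**Lemma EC.7.** *For $t\in\mathcal T_0$,*

$$
\chi_t\le C\big(\bar\epsilon_t+|u_{t-1}-\mathbf 1|+\Delta_t+\mathbf 1_{\mathcal E_t^c}\big).\tag{EC.6}
$$

*If $\nu$ is regular, then also*

$$
\chi_t\le C\big(\bar\epsilon_t^{\,2}+|u_{t-1}-\mathbf 1|^2+\mathbf 1_{\mathcal E_t^c}\big).\tag{EC.7}
$$

*Proof.* Write $u=u_{t-1}$ and $\alpha=a_t/\gamma_t$. By (EC.3),

$$
\chi_t\le\gamma_t\big(V(\hat\nu,u)-\eta^\top u\big)+C\Delta_t\le C.
$$

We may therefore work on $\mathcal E_t$. On this event, the bundles evaluated fewer than $\kappa'\underline t$ times do not form a needed set. Hence some optimizer $\alpha^\star$ at $(\nu,\mathbf 1)$ avoids them. Every bundle that $\alpha^\star$ uses has estimation error at most $\epsilon=\min(\bar\epsilon_t,\epsilon_0)$. Apply Lemma EC.2(a) and (EC.2) at $\nu$ to the design of $\alpha^\star$. This gives

$$
I_j(\alpha^\star;\hat\nu)\ge1-C\epsilon,\qquad\bar c(\alpha^\star;\hat\nu)\le C^\star+C\epsilon .
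$$

For small $\epsilon_0$, rescaling $\alpha^\star$ yields $V(\hat\nu,u)\le C^\star+C(\epsilon+|u-\mathbf 1|)$. This proves (EC.6).

Now let $\nu$ be regular. Since $\chi_t\le C$, we may also assume that $|u-\mathbf 1|\le\epsilon_0$. Let $h_B=\hat\nu_B-\nu_B$ for $B\in\mathcal S$, and let $h_B=0$ otherwise. Each $\{B\}$ with $B\in\mathcal S$ is needed, so $|h|\le\epsilon$. The programs at $(\hat\nu,u)$ and $(\nu+h,u)$ can both be restricted to $\mathcal S$, where they coincide. Thus $\alpha$ is optimal at $(\nu+h,u)$.

The first-order error cancels when we compare $\nu$ with its reflection $\nu+2h$ about the estimate. Regard $X_t$ as a function of the record. For $y\in\{0,1,2\}$, put

$$
v^y=\gamma_t^{-1}\,\mathbb E^{a_t}_{\nu+yh}[X_t],\qquad\psi(y)=\bar c(\alpha;\nu+yh)-\eta^\top v^y .
$$

Then $\psi$ is affine in $y$, $\chi_t=\gamma_t\psi(0)$ and $v^1=u$. By (EC.2), $|v^2-u|\le C|h|$. Since $X_{t,j}\le\log e_j$, Lemma EC.2(a) shows that $\alpha$ is feasible at $(\nu+2h,v^2)$. Put $d=|h|^2+|u-\mathbf 1|^2$. For small $\epsilon_0$, (4) gives

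$$
\begin{aligned}
\psi(1)&=V(\nu+h,u)-\eta^\top u\le\Lambda(h)+Cd,\\
\psi(2)&\ge V(\nu+2h,v^2)-\eta^\top v^2\ge2\Lambda(h)-Cd .
\end{aligned}
$$

Hence $\psi(0)=2\psi(1)-\psi(2)\le Cd$, which proves (EC.7). ∎

### EC.3.5 Summing the losses

Let $k\in\{1,2\}$. At most $Cr$ rounds in $\mathcal T_0$ have $R_{t-1}\in[r,2r)$. Lemma EC.4 gives

$$
\mathbb E\sum_{t\in\mathcal T_0}|u_{t-1}-\mathbf 1|^k\le C\sum_{r\in\{1,2,4,\dots\},\ r\le\beta}r^{1-k/2}.
$$

The variable $\bar\epsilon_t^{\,k}+\mathbf 1_{\mathcal E_t^c}$ does not change after $t_1$, and $|\mathcal T_0|\le C\beta$. Lemma EC.6 gives

$$
\mathbb E\sum_{t\in\mathcal T_0}\big(\bar\epsilon_t^{\,k}+\mathbf 1_{\mathcal E_t^c}\big)\le C\sum_{t\le t_1}t^{-k/2}+C\beta\,t_1^{-k/2}.
$$

Both bounds are $O(\sqrt\beta)$ for $k=1$ and $O(\log\beta)$ for $k=2$. Lemma EC.3(c) gives $\mathbb E\sum_{\mathcal T_0}\Delta_t=O(\sqrt\beta)$. The total loss in (EC.5) is therefore $O(\sqrt\beta)$ in general and $O(\log\beta)$ for regular $\nu$.

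The number of forced rounds is at most $|\mathcal B|(f(\tau)+1)$. Since $f(\tau)\le f(\beta^2)+C\tau/\beta$, its expectation is $O(f(\beta))$. As $\beta=\ell+\log K$, Parts 1 and 2 follow.

For Part 3, every singleton $\{B\}$ is needed. A forced round $t\le t_1$ beyond a constant time then implies $\mathcal E_t^c$, so these rounds number $O(\log\beta)$ in expectation. A forced round in $(t_1,\tau]$ requires the event $\mathcal E_{t_1}^c\cup\{f(\tau)>\kappa't_1\}$. This event has probability $O(1/\beta)$, because $\mathbb E(f(\tau)+1)^2\le C\,\mathbb E\tau\le C\beta$. By the Cauchy–Schwarz inequality, these later forced rounds number $O(1)$ in expectation. ∎

## EC.4 Proof of Theorem 3

### EC.4.1 Change of measure

Consider any $\delta$-correct policy, and let $\tau$ again denote its stopping time. Let $\nu$ be positive with best configuration $i$, and put $F=\{\tau<\infty,\widehat k=i\}$. Let $m\in\overline{\mathcal A}_i$ be positive, and let $L$ be the log likelihood ratio of $\nu$ to $m$ at time $\tau$. The probability $\mathbb P_m(F,\tau\le n)$ is continuous in $m$, so the error bound extends to the closure. Thus, for every $\mathcal F_\tau$-measurable $Z\ge0$,

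$$
\mathbb P_m(F)\le\delta,\qquad\mathbb E_\nu[Z\exp(-L)]=\mathbb E_m[Z\mathbf 1\{\tau<\infty\}].\tag{EC.8}
$$

Suppose that at most $N$ rounds contribute to $L$, where $N$ is $\mathcal F_\tau$-measurable. Then $|L|\le CN$, so $\mathbb P_\nu(F,N\le c\ell)\le\delta\exp(Cc\ell)$. With $c=1/(2C)$, this gives

$$
\mathbb P_\nu(N\le c\ell)\le\delta+\sqrt\delta.\tag{EC.9}
$$

In both lower bounds below, we may assume that the expected cost is finite.

### EC.4.2 Proof of Part 1

For $j=2,3$, put $e_j(y)=1+\frac35(y_1-y_j)$ and $m^j(y)=\nu(y)/e_j(y)$ on $\{0,1\}^3$. Give the smaller bundles the marginals of $m^j$. Under $m^j$, the pair $(Y_1,Y_j)$ has mass $5/18$ at $(1,0)$ and $(0,1)$, and mass $2/9$ at $(0,0)$ and $(1,1)$. The remaining outcome is independent of this pair and has mean $1/3$. Hence $m^j\in H_{1j}$. Let

$$
I=\tfrac49\log\tfrac85+\tfrac19\log\tfrac25=0.1070\ldots,\qquad I'=\mathrm{kl}(2/3,1/2)=0.0566\ldots<0.53\,I .
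$$

Every law in $H_{1j}$ gives $e_j$ mean at most one. By (T1), an audit of the full bundle has information at least $I$ against each such law. It costs $13$, so $C^\star(\nu)\le13/I$.

The information of an audit against $(m^2,m^3)$ is $(I,I)$ for the full bundle, $(I,I')$ for $\{1,2\}$ and $(I',I)$ for $\{1,3\}$. For every other bundle, both coordinates are at most $I'$. Unaudited rounds carry no information. Note that $13(\frac34+\frac{0.53}4)<12$ and $13\cdot0.53<11$. Each round therefore costs at least $13/I$ times the weighted average of its two coordinates, with either weights $(\frac34,\frac14)$ or weights $(\frac14,\frac34)$.

Let $A_j$ be the total information of the audits against $m^j$, and let $L_j$ be the log likelihood ratio. At time $\tau$,

$$
\frac I{13}\,\mathrm{Cost}\ge\frac{A_2+A_3}2+\frac{|A_2-A_3|}4 .
$$

The process $M=(L_2-A_2)-(L_3-A_3)$ is a martingale with bounded increments. We have $\mathbb EA_j=\mathbb EL_j$ and $|A_2-A_3|\ge|M_\tau|-|L_2-L_3|$. Therefore

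$$
\frac I{13}\,\mathbb E[\mathrm{Cost}]\ge\mathbb E\min(L_2,L_3)+\frac14\mathbb E|M_\tau|.\tag{EC.10}
$$

By (EC.8), $\mathbb E\exp\{\ell\mathbf 1_F-\min(L_2,L_3)\}\le4$. Jensen's inequality gives $\mathbb E\min(L_2,L_3)\ge(1-\delta)\ell-\log4$.

Only audits of bundles other than $\{1\}$ move $M$. Each such audit has conditional variance at least $c>0$, because $m_B^2\ne m_B^3$. Apply (EC.9) to the alternative with independent outcomes and means $(2/3,5/6,1/3)$. With probability tending to one, at least $c\ell$ such audits occur.

Let $T$ be the earlier of $\tau$ and the time of the $\lceil\ell\rceil$th such audit. Then $\mathbb EM_T^2\ge c\ell$, and Burkholder's inequality gives $\mathbb EM_T^4\le C\ell^2$. Optional sampling and Hölder's inequality yield

$$
\mathbb E|M_\tau|\ge\mathbb E|M_T|\ge\frac{(\mathbb EM_T^2)^{3/2}}{(\mathbb EM_T^4)^{1/2}}\ge c\sqrt\ell .
$$

Substituting into (EC.10) proves Part 1. ∎

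### EC.4.3 Proof of Part 2: regularity

With disjoint bundles, every law is consistent. Fix $i$, and let $\Theta$ be the open set of positive laws with unique best configuration $i$. These sets cover almost all laws. We drop the index $i$ from $H$, $I$ and $V$.

*Every bundle is used.* For $\lambda\in\Theta$ and any $B$, changing $\lambda_B$ alone can produce a positive law in some $H_j$. If $B$ contains a competitor, raise its mean. If $B=\{i\}$, lower the mean of $i$. Hence every feasible allocation uses every bundle, and the first condition of Definition 1 holds with $\mathcal S=\mathcal B$.

*The constraints are smooth.* Let $q>0$, so that $x>0$ as well. The function $D(\alpha;\lambda,\cdot)$ has a positive definite Hessian, diverges at the boundary, and has unconstrained minimizer $\lambda\notin H_j$. Its minimizer $m^j$ over $H_j$ is therefore unique, is positive, and lies on the hyperplane $\theta_j=\theta_i$. By the implicit function theorem, $m^j$ and $I_j$ are smooth in $(\alpha,\lambda)$. For $e_j=\bar\lambda/\bar m^j$, the Lagrange condition reads

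$$
x_{Bg}\,e_j(B,g,y)=d_{Bg}+\xi\big(y_i\mathbf 1\{i\in B\}-y_j\mathbf 1\{j\in B\}\big).
$$

Here $d_{Bg}$ does not depend on $y$, and $\xi\ne0$ because $m^j\ne\lambda$. Thus $e_j$ is strictly monotone in $y_j$, in the same direction at every state.

*The constraints can be moved separately.* Perturb $\lambda$ by replacing $Y_j$ with $\max\mathcal Y$ with probability $s$. Let $B$ be the bundle containing $j$, and let $y'$ denote $y$ after this replacement. By the envelope theorem, the derivative of $I_j$ at $s=0$ is

$$
\sum_{g,y}x_{Bg}\lambda_B(g,y)\big[\log e_j(B,g,y')-\log e_j(B,g,y)\big]\ne0 .
$$

For $k\notin\{i,j\}$, the perturbation leaves $I_k$ unchanged. Indeed, the minimizer over $H_k$ copies from $\lambda$ the conditional law of all outcomes other than $Y_i$ and $Y_k$. By the chain rule, $I_k$ then depends only on the marginals of $\lambda$ that omit those other outcomes. It follows that the derivative of $(I_j)_{j\ne i}$ in $\lambda$ is onto.

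*The expansion.* Apply (T2) with value $\mathbf 1$ to each nonempty subset of the constraints and each relatively open face of the allocation cone on which $q>0$. There are finitely many such pairs. For almost every $\nu$, the active constraints at an optimizer $\alpha^\star$ therefore have independent gradients along the face containing $\alpha^\star$.

By the implicit function theorem, there is a smooth family $\alpha(\lambda,b)$ in that face, passing through $\alpha^\star$, that meets these constraints with equality. The other constraints remain slack near $(\nu,\mathbf 1)$. The cost $\Psi(\lambda,b)$ of this family is smooth and satisfies $V\le\Psi$ nearby, with equality at $(\nu,\mathbf 1)$.

The function $V(\cdot,\mathbf 1)$ is definable, so by (T3) it is $C^2$ near almost every $\nu$. The nonnegative difference $\Psi(\nu+h,\mathbf 1)-V(\nu+h,\mathbf 1)$ vanishes at $h=0$ and is then $O(|h|^2)$. Each $I_j$ is concave in $\alpha$, so $V$ is convex in $b$. Hence

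$$
\begin{aligned}
V(\nu+h,\mathbf 1+z)&\ge2V(\nu+h,\mathbf 1)-\Psi(\nu+h,\mathbf 1-z)\\
&\ge\Psi(\nu+h,\mathbf 1+z)-C(|h|^2+|z|^2).
\end{aligned}
$$

Together with $V\le\Psi$, this proves (4). ∎

### EC.4.4 Proof of Part 2: the lower bound

By (T3), choose a definable optimizer $\alpha^\star(\nu)$ at $(\nu,\mathbf 1)$, and let $m^j(\nu)$ be the corresponding minimizers. The program is convex and strictly feasible after scaling, so it has Lagrange multipliers $\eta_j\ge0$. The gradient of $I_j(\cdot\,;\nu)$ at $\alpha^\star$ is the linear form $D(\cdot\,;\nu,m^j)$. First-order optimality on the allocation cone gives

$$
\bar c(\alpha;\nu)\ge\sum_j\eta_jD(\alpha;\nu,m^j)\quad\text{for every }\alpha,
$$

with equality at $\alpha^\star$. Complementary slackness gives $\sum_j\eta_j=C^\star(\nu)$. Let $L_j$ be the stopped log likelihood ratio of $\nu$ to $m^j(\nu)$. By (EC.1),

$$
\mathbb E_\nu[\mathrm{Cost}]\ge\sum_j\eta_j\,\mathbb E_\nu L_j .
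$$

It therefore suffices to prove the following claim. For each $j$ and each $\kappa\in(0,1/2)$, almost every $\nu$ satisfies

$$
\mathbb E_\nu L_j\ge\ell+(\kappa-o(1))\log\ell\qquad\text{along }\ell=2^n,\ n\to\infty.\tag{EC.11}
$$

The idea is that a whole curve of laws shares one alternative, and those laws must divide its error probability among them.

The map $m^j$ is definable and takes values in a hyperplane. By (T3), outside a closed null set it is $C^1$ with locally constant rank, and this rank is less than $\dim\Theta$. By the constant rank theorem, almost all of $\Theta$ is covered by countably many bi-Lipschitz charts $(s,z)\mapsto\nu_{s,z}$, with $s\in[0,1]$, in which $m^j$ does not depend on $s$. Fix a chart and $z$. Write $\nu_s$ for the law and $m$ for the common alternative.

Choose $\kappa'\in(\kappa,1/2)$. Let $\hat\nu$ be the estimate of Section 5.2, computed from the policy's routine rounds at time $\tau$. Put

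$$
F_s=F\cap\{|\hat\nu-\nu_s|\le\ell^{-\kappa'}\}.
$$

A given sample path lies in $F_s$ only for a set of $s$ of length at most $C\ell^{-\kappa'}$. By (EC.8),

$$
\int_0^1\mathbb P_m(F_s)\,ds\le C\ell^{-\kappa'}\delta .
$$

The set of $s$ with $\mathbb P_m(F_s)>\ell^{-\kappa}\delta$ thus has length at most $C\ell^{\kappa-\kappa'}$, which is summable along $\ell=2^n$. By the Borel–Cantelli lemma, almost every $s$ lies outside this set for all large $n$. For such $s$ and $n$, (EC.8) gives

$$
\mathbb E_{\nu_s}\exp\{\ell\mathbf 1_F+\kappa(\log\ell)\mathbf 1_{F_s}-L_j\}\le1+\frac{\mathbb P_m(F)}\delta+\frac{\ell^\kappa\,\mathbb P_m(F_s)}\delta\le3 .
$$

Jensen's inequality yields

$$
\mathbb E_{\nu_s}L_j\ge(1-\delta)\ell+\kappa\,\mathbb P_{\nu_s}(F_s)\log\ell-\log3 .
$$

It remains to show that $\mathbb P_{\nu_s}(F_s)\to1$. Section EC.4.3 gives, for each bundle, a positive alternative that differs from $\nu_s$ only on that bundle. By (EC.9), every bundle is evaluated at least $c\ell$ times with probability tending to one. Lemma EC.3(a) holds under any policy and gives

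$$
\mathbb P_{\nu_s}\big(\epsilon_B(\lceil c\ell\rceil)>\ell^{-\kappa'}\big)\le C\exp(-c\ell^{1-2\kappa'})\to0 .
$$

Since $\mathbb P_{\nu_s}(F)\ge1-\delta$, we obtain $\mathbb P_{\nu_s}(F_s)\to1$. Fubini's theorem now gives (EC.11) for almost every $\nu$. Letting $\kappa\uparrow1/2$ along a sequence completes the proof. ∎
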